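# Regret of Bayesian Revenue Maximization in Edge Computing: a Gram Determinant Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Motivated by the problem of pricing cached applications in edge computing, Tütüncüoğlu and Dán proposed the *Bayesian Revenue Maximization* (BRM) algorithm and gave a deterministic bound on its regret. We give a short, self-contained proof of their theorem. Existing analyses establish a confidence bound for the posterior mean and then, by a separate argument, relate the posterior variances to a determinant. We show that one block elimination in one Gram matrix does both. The proof needs no concentration inequality, auxiliary posterior or decomposition of the prediction error. It gives explicit constants for every time horizon, and it allows the noise to depend arbitrarily on the past.**

## I. Introduction

An edge service operator has to price its cached applications without knowing which wireless devices will be active or how much they are willing to pay. It must therefore learn a good price from the rewards it collects. These rewards are noisy, and their expectation jumps at the prices at which devices stop offloading.

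The BRM algorithm of Tütüncüoğlu and Dán [1] learns the price using a *Gaussian Process* (GP) approximation of the expected reward. Their main theorem [1, Theorem 4] bounds its regret in terms of the approximation error, the noise level and the maximum information gain. Their analysis, modeled on [2], introduces a second posterior mean computed from hypothetical observations. It bounds the error of that mean, bounds the distance between the two means, and adds the two bounds. The resulting confidence widths must then be related to the information gain.

In this work we show that the determinant formula behind this last step can replace all the earlier ones. We make three contributions.

- We obtain both the confidence bound and the information gain identity from one Gram matrix.
- We deduce Theorems 3 and 4 of [1], with explicit constants and for every horizon.
- We show that if all parameters are held fixed, the asymptotic bound holds for every pricing policy, unless the noise and the approximation error both vanish.

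Section II describes the model and the statement to be proved, and Section III contains the complete proof. Section IV treats the case of fixed parameters. We compare with earlier proofs in Section V and conclude in Section VI.

## II. System Model and Problem Formulation

BRM prices a set of cached applications using only the samples collected for that set. As in [1, Section IV-C], we therefore fix the set, and we let $t=1,2,\ldots$ count the time slots in which it is cached.

### A. Reward Model

In slot $t$ the operator chooses a price $\pi(t)\in\mathcal P$ and observes the reward
$$y_t=\bar r(\pi(t))+\epsilon_t,\qquad |\epsilon_t|\le\epsilon^{max},$$
where $\bar r:\mathcal P\to\mathbb R$ is unknown. We assume nothing else about the noise. Section IV also covers the case in which $\epsilon^{max}$ bounds the noise only from above.

Let $k\not\equiv0$ be a positive semi-definite kernel on $\mathcal P$ with $k(\pi,\pi)\le1$. Let $\mathcal H_k$ be its reproducing kernel Hilbert space, so that $f(\pi)=\langle f,k(\cdot,\pi)\rangle_k$ for all $f\in\mathcal H_k$. The hypothesis of the theorem is that, for given $V>0$ and $\Delta\ge0$, there is an $\tilde r\in\mathcal H_k$ with
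$$\|\tilde r\|_k\le V,\qquad \|\tilde r-\bar r\|_\infty\le\Delta. \tag{1}$$
We do not need to distinguish noise from approximation error. We thus define $e_t=y_t-\tilde r(\pi(t))$ and $\eta=\Delta+\epsilon^{max}$, and note that $|e_t|\le\eta$.

### B. Pricing Rule

Given a parameter $\bar\sigma>0$, let
$$\boldsymbol A_t=\big[k(\pi(l),\pi(l'))\big]_{l,l'\le t}+\bar\sigma^2\boldsymbol I,$$
which is positive definite. Define the column vectors $\boldsymbol k_t(\pi)=[k(\pi(l),\pi)]_{l\le t}$ and $\boldsymbol y_t=[y_l]_{l\le t}$. The GP posterior mean and variance are
$$\mu_t(\pi)=\boldsymbol k_t(\pi)^\top\boldsymbol A_t^{-1}\boldsymbol y_t,\qquad
\sigma_t^2(\pi)=k(\pi,\pi)-\boldsymbol k_t(\pi)^\top\boldsymbol A_t^{-1}\boldsymbol k_t(\pi). \tag{2}$$
For $t=0$ the matrix and the vectors are empty, so $\mu_0=0$, $\sigma_0^2(\pi)=k(\pi,\pi)$ and $\det\boldsymbol A_0=1$.

BRM [1, Algorithm 3, Lines 10–11] chooses
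$$\pi(t+1)\in\arg\max_{\pi\in\mathcal P}\ \mu_t(\pi)+\beta_t\sigma_t(\pi),\qquad \beta_t=V+\frac{\eta\sqrt t}{\bar\sigma}. \tag{3}$$

### C. Problem Formulation

The regrets with respect to $\bar r$ and $\tilde r$ are
$$\rho(T)=\sum_{t=1}^T\Big(\sup_{\mathcal P}\bar r-\bar r(\pi(t))\Big),\qquad
\tilde\rho(T)=\sum_{t=1}^T\Big(\sup_{\mathcal P}\tilde r-\tilde r(\pi(t))\Big).$$
The maximum information gain is
$$\Gamma_T=\sup_{\pi_1,\ldots,\pi_T\in\mathcal P}\ \frac12\ln\det\Big(\boldsymbol I+\bar\sigma^{-2}\big[k(\pi_l,\pi_{l'})\big]_{l,l'\le T}\Big), \tag{4}$$
where prices may repeat. Our objective is to prove [1, Theorem 4], which states that
$$\begin{aligned}\rho(T)&=\mathcal O\Big(T\big(\eta\sqrt{\Gamma_T}+2\Delta\big)+V\sqrt{\Gamma_TT}\Big)\\&=\mathcal O\Big(T\eta\sqrt{\Gamma_T}+V\sqrt{\Gamma_TT}\Big).\end{aligned} \tag{5}$$
We also prove [1, Theorem 3], which is the second of these bounds for $\tilde\rho(T)$. We require the implied constants to be independent of $T$, $V$, $\Delta$, $\epsilon^{max}$, $\bar r$ and the realization of the noise.

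## III. Regret Analysis

We use two facts from linear algebra. First, a Gram matrix is positive semi-definite, so its determinant is non-negative. Second, for invertible $\boldsymbol A$,
$$\det\begin{pmatrix}\boldsymbol A&\boldsymbol B\\ \boldsymbol B^\top&\boldsymbol C\end{pmatrix}=\det\boldsymbol A\cdot\det\big(\boldsymbol C-\boldsymbol B^\top\boldsymbol A^{-1}\boldsymbol B\big). \tag{6}$$
This is Schur's formula, obtained by subtracting $\boldsymbol B^\top\boldsymbol A^{-1}$ times the first block row from the second.

### A. The Gram Matrix

The idea is to write the observed rewards as inner products. The quantities in (2) then appear directly on the right-hand side of (6).

**Lemma 1.** *For all $t\ge0$ and $\pi\in\mathcal P$,*
$$|\tilde r(\pi)-\mu_t(\pi)|\le\beta_t\sigma_t(\pi), \tag{7}$$
$$\det\boldsymbol A_{t+1}=\big(\bar\sigma^2+\sigma_t^2(\pi(t+1))\big)\det\boldsymbol A_t. \tag{8}$$

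*Proof.* Let $\boldsymbol u_1,\ldots,\boldsymbol u_t$ be the standard basis of $\mathbb R^t$, and let $\boldsymbol e=[e_l]_{l\le t}$. In $\mathcal H_k\oplus\mathbb R^t$ consider the $t+2$ vectors
$$\big(k(\cdot,\pi(l)),\,\bar\sigma\boldsymbol u_l\big)\ \ (1\le l\le t),\qquad \big(k(\cdot,\pi),\,\boldsymbol 0\big),\qquad \big(\tilde r,\,\boldsymbol e/\bar\sigma\big).$$
By the reproducing property and $\tilde r(\pi(l))+e_l=y_l$, their Gram matrix is
$$\boldsymbol G=\begin{pmatrix}\boldsymbol A_t&\boldsymbol k_t(\pi)&\boldsymbol y_t\\ \boldsymbol k_t(\pi)^\top&k(\pi,\pi)&\tilde r(\pi)\\ \boldsymbol y_t^\top&\tilde r(\pi)&Q\end{pmatrix},$$
where $Q=\|\tilde r\|_k^2+\|\boldsymbol e\|^2/\bar\sigma^2\le V^2+\eta^2t/\bar\sigma^2\le\beta_t^2$. By (6) and (2),
$$0\le\frac{\det\boldsymbol G}{\det\boldsymbol A_t}=\det\begin{pmatrix}\sigma_t^2(\pi)&\tilde r(\pi)-\mu_t(\pi)\\ \tilde r(\pi)-\mu_t(\pi)&Q-\boldsymbol y_t^\top\boldsymbol A_t^{-1}\boldsymbol y_t\end{pmatrix}. \tag{9}$$
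The lower right entry is at most $Q\le\beta_t^2$, which gives (7).

For $\pi=\pi(t+1)$, the matrix $\boldsymbol A_{t+1}$ is the leading $(t+1)\times(t+1)$ block of $\boldsymbol G$ with $\bar\sigma^2$ added to its last diagonal entry. The same elimination therefore gives (8). □

### B. The Regret Bound

Lemma 1 implies that a slot with large regret multiplies the determinant by a large factor. The total growth of the determinant is limited by (4), and this bounds the regret.

**Theorem 1.** *For every $T\ge1$ and every realization of the noise, BRM satisfies*
$$\tilde\rho(T)\le\sqrt{12}\,\Big(T\eta\sqrt{\Gamma_T}+\max\{1,\bar\sigma\}\,V\sqrt{\Gamma_TT}\Big) \tag{10}$$
*and $\rho(T)\le\tilde\rho(T)+2\Delta T$.*

*Proof.* Let $g_t=\sup_{\mathcal P}\tilde r-\tilde r(\pi(t))$ and $s_t=\sigma_{t-1}(\pi(t))$. For any $\pi\in\mathcal P$, applying (7), then (3), then (7) again yields
$$\begin{aligned}\tilde r(\pi)&\le\mu_{t-1}(\pi)+\beta_{t-1}\sigma_{t-1}(\pi)\\&\le\mu_{t-1}(\pi(t))+\beta_{t-1}s_t\le\tilde r(\pi(t))+2\beta_{t-1}s_t.\end{aligned}$$
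Hence $0\le g_t\le2\beta_{t-1}s_t$. We also have $g_t\le2V$, because (7) at $t=0$ gives $|\tilde r|\le V$.

Let $b=\max\{1,\bar\sigma\}V+\eta\sqrt T$. For $t\le T$ we have $b\ge V$ and $b\ge\bar\sigma\beta_{t-1}$, so
$$\Big(\frac{g_t}{2b}\Big)^2\le\min\Big\{1,\frac{s_t^2}{\bar\sigma^2}\Big\}.$$
By convexity, $2^x\le1+x$ on $[0,1]$. Together with (8) and (4), this gives
$$\prod_{t=1}^T2^{\,g_t^2/(4b^2)}\le\prod_{t=1}^T\Big(1+\frac{s_t^2}{\bar\sigma^2}\Big)=\frac{\det\boldsymbol A_T}{\bar\sigma^{2T}}\le\exp(2\Gamma_T).$$
Taking logarithms, $\sum_{t\le T}g_t^2\le(8/\ln2)\,b^2\Gamma_T\le12b^2\Gamma_T$. The Cauchy–Schwarz inequality now gives $\tilde\rho(T)\le b\sqrt{12T\Gamma_T}$, which is (10). Finally, by (1), each term of $\rho(T)$ is at most $g_t+2\Delta$. □

**Corollary 1** (Theorems 3 and 4 of [1]). *Both bounds in (5) hold for $\rho(T)$ and for $\tilde\rho(T)$, with constants that depend only on $\bar\sigma$ and $k$.*

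*Proof.* It only remains to absorb the term $2\Delta T$. Choose $\pi_0$ with $k(\pi_0,\pi_0)>0$. Taking all prices in (4) equal to $\pi_0$ gives
$$\Gamma_T\ge\tfrac12\ln\big(1+Tk(\pi_0,\pi_0)/\bar\sigma^2\big). \tag{11}$$
Thus $\Gamma_T$ is bounded away from zero, and $2\Delta T\le2\eta T=\mathcal O(T\eta\sqrt{\Gamma_T})$. □

## IV. Asymptotic Regret for Fixed Parameters

We now consider the weaker reading of (5) in which $T\to\infty$ and everything else is fixed. This also lets us cover the literal definition in [1, Lemma 6], where the noise has zero mean and $\epsilon^{max}$ is its largest value rather than its largest magnitude.

**Proposition 1.** *Replace the assumption $|\epsilon_t|\le\epsilon^{max}$ by $E[\epsilon_t]=0$ and $\epsilon_t\le\epsilon^{max}$. For fixed parameters, (5) holds almost surely for both regrets. Moreover, if $\eta>0$, both regrets are $o(T\eta\sqrt{\Gamma_T})$ under every pricing policy.*

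*Proof.* The zero mean implies $\epsilon^{max}\ge0$, so $\eta\ge0$. Suppose $\eta>0$. Since $|\tilde r(\pi)|=|\langle\tilde r,k(\cdot,\pi)\rangle_k|\le V$, both regrets are at most $2(V+\Delta)T$. This is $o(T\eta\sqrt{\Gamma_T})$, because $\Gamma_T\to\infty$ by (11).

If $\eta=0$, the noise is non-positive and has zero mean. It thus vanishes almost surely, and Theorem 1 applies. □

For $\eta>0$, the theorem therefore says something specific to BRM only if its constants are uniform, which is why we proved it in that form. For the uniform statement, $\epsilon^{max}$ has to bound the magnitude of the noise.

**Proposition 2.** *Under the noise assumption of Proposition 1, (5) does not hold almost surely with a constant that depends only on $\bar\sigma$ and $k$.*

*Proof.* We construct an instance for each horizon $T$.

**Example 1.** *Let $\mathcal P=[0,1]$, $k(\pi,\pi')=\pi\pi'$, $\bar r(\pi)=\tilde r(\pi)=\pi$, $V=\bar\sigma=1$ and $\Delta=0$. The noise has zero mean and takes the two values $-4$ and $\epsilon^{max}=T^{-1/2}$.*

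BRM starts with $\pi(1)=1$, and with positive probability it observes $y_1=-3$. In that case $\mu_1(\pi)=-3\pi/2$ and $\sigma_1(\pi)=\pi/\sqrt2$. Since $\beta_t\le2$ for $t\le T$, the unique maximizer in (3) for this posterior is $\pi=0$. A sample at $0$ leaves the posterior unchanged, so $\rho(T)=T-1$. However, $\Gamma_T=\frac12\ln(1+T)$, so both expressions in (5) are of order $\sqrt{T\ln T}$. □

## V. Related Work

A number of works bound the regret of optimistic algorithms through the growth of a determinant. The argument we use in Theorem 1, including the truncation at $1$, comes from the linear bandit analyses in [3], [4]. Its GP counterpart is [5, Lemmas 5.2–5.4]. These works, as well as [6], obtain their confidence bounds separately, by probabilistic arguments.

Another line of work gives deterministic error bounds for kernel regression. Inequality (9) is a determinant form of the classical bound of Golomb and Weinberger [7]. The device of absorbing the noise into a larger Hilbert space appears in [8, Section 3.4], [9] and [10]. For distinct sample points, (9) is equivalent to the error bound that follows from [10, Lemma 1]. It is derived there through a representer theorem, two changes of coordinates and a constrained optimization problem. The deterministic regret bound in [9, Theorem 4] also assumes distinct sample points. It contains a term linear in $T$ even without noise, and so does not imply (5).

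Closest to our setting are the analyses of misspecified GP bandits in [1] and [2], both of which compare two posterior means. Lemma 1 replaces Lemma 6, Proposition 5, Lemma 7 and Corollary 1 of [1], and it also supplies the link to $\Gamma_T$. This comparison refers to the main text of [1], as its appendix was not available to us. A better dependence on the approximation error was recently obtained in [11], with high probability, for a different algorithm and under additional assumptions.

The shortest alternative proof we know has to be assembled from several sources. It starts from the decomposition of the posterior variance in [12, Proposition 1], splits the prediction error into two corresponding terms and bounds each of them. It then proves (8), or its mutual information form [5, Lemma 5.3], and sums the regrets. Our proof keeps only this final part, because adding one row and one column to the matrix already needed for (8) yields the confidence bound. The saving is smaller here than it is relative to [1] and [2]. We claim this shorter derivation as our contribution, and not the individual inequalities.

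## VI. Conclusion

We have proved the regret bound of BRM, with explicit constants, from one Gram matrix and Schur's formula. The proof uses the observations only through $\sum_{l\le t}e_l^2\le\eta^2t$. It therefore remains valid if device activity is correlated over time, a case listed as future work in [1], provided that the rewards stay within $\epsilon^{max}$ of $\bar r$. Since the bound is superlinear in $T$ for fixed $\eta>0$, determining the long-run average regret of BRM is a natural next question.
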